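# A Short Proof of the Existence of Lacing Values

Claude

*Autonomous unpublished manuscript*

## Abstract

*Lacing values* (LV) are the environmental queries that make the V-UCB algorithm of Nguyen et al. (2021a) a no-regret optimizer of *value-at-risk* (VaR). This paper proves their existence from one inequality, which is read directly off the definition of VaR. A convergent subsequence finishes the proof when the support of the environmental variable is bounded. The same inequality handles every connected support, including $\mathbb R^{d_z}$, where the original proof has a gap. For the remaining supports, the original statement is false as written: we give a Gaussian process counterexample and show that at most one risk level can fail for a given input and iteration.

## 1. Introduction

Consider a costly black-box function $f(\mathbf x,\mathbf Z)$ of a decision $\mathbf x$ and a random environment $\mathbf Z$ with a known distribution. A risk-averse user may wish to maximize a lower quantile of $f(\mathbf x,\mathbf Z)$, called its *value-at-risk* (VaR). The work of Cakmak et al. (2020) has approached this problem by *Bayesian optimization* (BO), choosing both $\mathbf x$ and a realization $\mathbf z$ of $\mathbf Z$ at each query. The work of Nguyen et al. (2021a) has obtained a no-regret guarantee with the V-UCB algorithm, which queries a *lacing value* (LV): a point $\mathbf z$ whose confidence interval contains that of VaR. Its main theorem (Theorem 1) asserts that such a point exists. LV have since been used to optimize conditional VaR (Nguyen et al., 2021b).

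The only earlier proof of this theorem known to us is the original one (Appendix C of the arXiv version of May 2021). The works of Inatsu et al. (2023) and Margraf et al. (2026) have instead queried a point where the confidence interval is widest. That interval is at least as long as the interval of the risk measure, which suffices for their algorithms. However, it need not contain that interval, so this argument does not yield an LV in the original sense.

Our contributions are as follows.

**Firstly**, we prove the existence of LV by comparing two probabilities (Section 3.1). The proof covers every bounded or connected support. This includes both examples named by Nguyen et al. (2021a), finite sets and $\mathbb R^{d_z}$, and every support in their experiments.

**Secondly**, we show that their statement, if read for an arbitrary closed support, has a counterexample. We prove it in that generality with at most one risk level excluded (Section 3.2).

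**Lastly**, for completeness, we deduce the regret bound of V-UCB and prove the limit of VaR as the risk level tends to $0$ (Section 3.3). These two arguments condense known ones.

## 2. Problem Statement and Background

Let $f:\mathcal D_{\mathbf x}\times\mathcal D_{\mathbf z}\to\mathbb R$, where $\mathcal D_{\mathbf x}\subset\mathbb R^{d_x}$ is bounded and $\mathcal D_{\mathbf z}\subset\mathbb R^{d_z}$ is the *support* of $\mathbf Z$. That is, $\mathcal D_{\mathbf z}$ is closed, has probability $1$, and has no closed proper subset of probability $1$. For a real random variable $Y$ and a *risk level* $\alpha\in(0,1)$, VaR is the real number

$$V_\alpha(Y)\triangleq\inf\{\omega: P(Y\le\omega)\ge\alpha\}.\tag{1}$$

It is *monotone*: if $Y\le Y'$, then $P(Y'\le\omega)\le P(Y\le\omega)$ for all $\omega$, so $V_\alpha(Y)\le V_\alpha(Y')$.

The function $f$ is modeled by a zero-mean *Gaussian process* (GP) with a *squared exponential* (SE) kernel $k$ of signal variance $s^2$. Observations carry independent $\mathcal N(0,\sigma_n^2)$ noise with $\sigma_n>0$. Let $\mathcal D_t$ be the inputs observed up to iteration $t$, including any initial inputs $\mathcal D_0$. Let $\mathbf y_t$ be their observations, $\mathbf K_t$ their kernel matrix, and $\mathbf k_t=\mathbf k_t(\mathbf x,\mathbf z)$ the vector of their covariances with $(\mathbf x,\mathbf z)$. The posterior mean and variance are

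$$\mu_t=\mathbf k_t^\top(\mathbf K_t+\sigma_n^2\mathbf I)^{-1}\mathbf y_t,\qquad \sigma_t^2=s^2-\mathbf k_t^\top(\mathbf K_t+\sigma_n^2\mathbf I)^{-1}\mathbf k_t.\tag{2}$$

Given a positive nondecreasing sequence $\beta_t$, the confidence bounds are

$$l_{t-1}\triangleq\mu_{t-1}-\beta_t^{1/2}\sigma_{t-1},\qquad u_{t-1}\triangleq\mu_{t-1}+\beta_t^{1/2}\sigma_{t-1}.$$

When $\mathbf x$, $t$, and $\alpha$ are fixed, we write

$$l(\mathbf z)\triangleq l_{t-1}(\mathbf x,\mathbf z),\quad u(\mathbf z)\triangleq u_{t-1}(\mathbf x,\mathbf z),\quad a\triangleq V_\alpha(l(\mathbf Z)),\quad b\triangleq V_\alpha(u(\mathbf Z)).$$

The functions $l$ and $u$ are continuous by (2), and $a\le b$ by monotonicity.

## 3. Lacing Values in BO of VaR

### 3.1. Existence of Lacing Values

**Definition 1** (Lacing value; Nguyen et al., 2021a). A point $\mathbf z\in\mathcal D_{\mathbf z}$ is an LV with respect to $\mathbf x$ and $t$ if $[a,b]\subset[l(\mathbf z),u(\mathbf z)]$, that is, if $l(\mathbf z)\le a$ and $u(\mathbf z)\ge b$.

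**Theorem 1** (Existence of LV). Let $\mathcal D_{\mathbf z}$ be bounded or connected. Then an LV exists for every $\alpha\in(0,1)$, $\mathbf x\in\mathcal D_{\mathbf x}$, and $t\ge1$.

The idea is to look slightly above $a$ and slightly below $b$, where (1) decides on which side of $\alpha$ each probability lies:

$$P\big(l(\mathbf Z)\le a+\epsilon\big)\ \ge\ \alpha\ >\ P\big(u(\mathbf Z)\le b-\epsilon\big)\qquad\text{for all }\epsilon>0.$$

Some point therefore satisfies the first condition but not the second. Any limit of such points as $\epsilon\to0$ is an LV. The complete proof is in Appendix A.

**Comparison with the Original Proof.** With its two nested contradictions removed, the proof of Nguyen et al. (2021a) has four steps:

1. The set $\{l\le a\}$ has probability at least $\alpha$. This relies on right-continuity of distribution functions.
2. This set is closed.
3. The function $u$ attains a maximum on this set. This step requires compactness, although only closedness is invoked.
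4. The maximum is at least $b$.

For bounded supports, where that proof is valid, ours uses only the displayed inequality and a convergent subsequence. It needs no information about the set $\{l\le a\}$ and no property of $P$ beyond monotonicity.

**Remark 1.** Step 1 is not hidden elsewhere in the argument. Our proof for bounded $\mathcal D_{\mathbf z}$ is unchanged if $P$ is replaced by any monotone set function $\nu$ with $\nu(\emptyset)=0$ and $\nu(\mathcal D_{\mathbf z})=1$, such as the worst-case probability over a family of distributions. Step 1 can then be false. For example, let $l(z)=z$ on $[0,1]$ and let $\nu$ be the supremum of the uniform distributions on $[0,1/n]$, $n\ge1$. Then $a=0$, but $\nu(\{l\le a\})=0$. On finite sets, the underlying intersection principle is classical: it is the blocking property used by Edmonds & Fulkerson (1970).

### 3.2. On the Support of $\mathbf Z$

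The statement of Nguyen et al. (2021a) places no explicit restriction on the support. The following counterexample shows that a restriction is needed, even with the SE kernel. Let $c\triangleq\beta_t^{1/2}s$. Since $\mathbf k_{t-1}$ tends to zero far from the data, (2) gives

$$u(\mathbf z)\to c\quad\text{as }\|\mathbf z\|\to\infty.\tag{3}$$

**Example 1.** Fix any $\alpha\in(0,1)$ and $\mathbf x$. Let $Z$ have mass $1-\alpha$ at $-1$ and density $\alpha e^{1-z}$ on $[1,\infty)$, so that $\mathcal D_{\mathbf z}=\{-1\}\cup[1,\infty)$. Take $s=1$ and unit length-scales. Suppose the observations are $y>0$ at $(\mathbf x,-1)$ and $-y$ at $(\mathbf x,1)$. By (2), the posterior mean at $(\mathbf x,z)$ is

$$\mu(z)=y\,\frac{e^{-(z+1)^2/2}-e^{-(z-1)^2/2}}{1+\sigma_n^2-e^{-2}},$$

which is negative on $[1,\infty)$. Take $y$ large enough that $\mu(-1)>c$. The posterior standard deviation lies in $[0,1]$, so

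$$l(-1)>0,\qquad u(-1)>c,\qquad l(z)<0\ \text{ and }\ u(z)<c\ \text{ for all }z\ge1.$$

Hence $P(l(Z)\le0)=\alpha$, which gives $a\le0$. Likewise $P(u(Z)\le c)=\alpha$, while (3) gives $P(u(Z)\le\omega)<\alpha$ for every $\omega<c$. Thus $b=c$. Now $l(-1)>a$, and $u(z)<b$ for all $z\ge1$, so there is no LV.

The risk level in this example equals $P(u(Z)<c)$. The next theorem, proved in Appendix B, shows that no other level can fail.

**Theorem 2** (Arbitrary support). For any support, any $\mathbf x\in\mathcal D_{\mathbf x}$, and any $t\ge1$, an LV exists at every risk level $\alpha\ne P(u(\mathbf Z)<c)$.

### 3.3. Upper Bound on Regret and the Limit as $\alpha\to0^+$

Write $v(\mathbf x)\triangleq V_\alpha(f(\mathbf x,\mathbf Z))$ and let $\mathbf x_*$ maximize $v$. In iteration $t$, V-UCB queries a maximizer $\mathbf x_t$ of $V_\alpha(u_{t-1}(\mathbf x,\mathbf Z))$ together with any LV $\mathbf z_t$ with respect to $\mathbf x_t$ and $t$. As in Nguyen et al. (2021a), the maximizers are assumed to exist. Define the regret $r(\mathbf x)\triangleq v(\mathbf x_*)-v(\mathbf x)$.

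Let $\gamma_T$ be the supremum of $\frac12\log\det(\mathbf I+\sigma_n^{-2}\mathbf K)$ over kernel matrices $\mathbf K$ of $T$ inputs. Let $\mathcal E$ be the event that $l_{t-1}\le f\le u_{t-1}$ everywhere for all $t\ge1$. For $s\le1$, we use three standard results, none of which concerns VaR:

- **(a)** Suppose $f$ has norm at most $B$ in the reproducing kernel Hilbert space of $k$, and $\beta_t^{1/2}\ge B+\sqrt{2(\gamma_{|\mathcal D_{t-1}|}+\log(1/\delta))}$ for some $\delta\in(0,1)$. Then $\mathcal E$ has probability at least $1-\delta$ (Abbasi-Yadkori, 2012, Theorem 3.11).
- **(b)** Every query sequence satisfies $4\sum_{t=1}^T\sigma_{t-1}^2(\mathbf x_t,\mathbf z_t)\le C_1\gamma_T$, where $C_1\triangleq8/\log(1+\sigma_n^{-2})$ (Srinivas et al., 2010, Lemma 5.3 and the proof of Lemma 5.4).
- **(c)** For the SE kernel on a bounded domain, $\gamma_T=\mathcal O((\log T)^{d_x+d_z+1})$ (Srinivas et al., 2010, Theorem 5).

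**Corollary 1** (Regret of V-UCB; Nguyen et al., 2021a). Let $s\le1$ and let $\mathcal D_{\mathbf z}$ be bounded or connected. Then V-UCB is well defined. On $\mathcal E$, for every $T\ge1$,

$$\sum_{t=1}^T r(\mathbf x_t)\le\sqrt{C_1T\beta_T\gamma_T},\qquad r(\mathbf x_{t_*})\le\sqrt{C_1\beta_T\gamma_T/T},$$

where $t_*$ maximizes $V_\alpha(l_{t-1}(\mathbf x_t,\mathbf Z))$ over $t\le T$.

The proof is in Appendix C. It applies to any nondecreasing $\beta_t$, including the original choice. With equality in (a), it follows from (c) that V-UCB is no-regret on bounded domains with probability at least $1-\delta$.

The other theorem of Nguyen et al. (2021a) links VaR to worst-case optimization. It is proved in Appendix D.

**Theorem 3** (Nguyen et al., 2021a, Theorem 2). If $h$ is continuous on the support of a random vector $\mathbf W$ and attains its minimum $m$ there, then $\lim_{\alpha\to0^+}V_\alpha(h(\mathbf W))=m$.

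## 4. Conclusion

Approximate lacing values exist by the definition of VaR alone. Exact ones follow when the support is bounded or connected. On an unbounded and disconnected support, the approximate ones can escape to infinity. With the SE kernel, this prevents existence at no more than one risk level for each input and iteration.

## References

Abbasi-Yadkori, Y. *Online Learning for Linearly Parametrized Control Problems.* PhD thesis, University of Alberta, 2012.

Cakmak, S., Astudillo, R., Frazier, P., and Zhou, E. Bayesian optimization of risk measures. In *Proc. NeurIPS*, 2020.

Edmonds, J. and Fulkerson, D. R. Bottleneck extrema. *Journal of Combinatorial Theory*, 8:299–306, 1970.

Inatsu, Y., Takeno, S., Hanada, H., Iwata, K., and Takeuchi, I. Bounding box-based multi-objective Bayesian optimization of risk measures under input uncertainty. arXiv:2301.11588, 2023.

Margraf, V., Hanselle, J., Bengs, V., Lebedeva, S., Hüllermeier, E., and Wever, M. Bayesian optimization of CVaR with unknown hyperparameters. arXiv:2610.18306, 2026.

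Nguyen, Q. P., Dai, Z., Low, B. K. H., and Jaillet, P. Value-at-risk optimization with Gaussian processes. In *Proc. ICML*, 2021a. arXiv:2105.06126.

Nguyen, Q. P., Dai, Z., Low, B. K. H., and Jaillet, P. Optimizing conditional value-at-risk of black-box functions. In *Proc. NeurIPS*, 2021b.

Srinivas, N., Krause, A., Kakade, S., and Seeger, M. Gaussian process optimization in the bandit setting: No regret and experimental design. In *Proc. ICML*, 2010. arXiv:0912.3995.

## A. Proof of Theorem 1

**Theorem 1.** Let $\mathcal D_{\mathbf z}$ be bounded or connected. Then an LV exists for every $\alpha\in(0,1)$, $\mathbf x\in\mathcal D_{\mathbf x}$, and $t\ge1$.

*Proof.* For each $n\ge1$, the number $a+1/n$ is above the infimum defining $a$, and $b-1/n$ is below the infimum defining $b$. Hence

$$P\big(l(\mathbf Z)\le a+1/n\big)\ \ge\ \alpha\ >\ P\big(u(\mathbf Z)\le b-1/n\big).\tag{4}$$

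*Bounded support.* By (4), some $\mathbf z_n\in\mathcal D_{\mathbf z}$ has $l(\mathbf z_n)\le a+1/n$ and $u(\mathbf z_n)>b-1/n$. Since $\mathcal D_{\mathbf z}$ is compact, a subsequence converges to some $\mathbf z\in\mathcal D_{\mathbf z}$. By continuity, $l(\mathbf z)\le a$ and $u(\mathbf z)\ge b$.

*Connected support.* Consider the closed subsets $\mathcal Z_l\triangleq\{l\le a\}$ and $\mathcal Z_u\triangleq\{u\ge b\}$ of $\mathcal D_{\mathbf z}$. Letting $n\to\infty$ in (4) gives

$$P(\mathbf Z\in\mathcal Z_l)\ge\alpha,\qquad P(\mathbf Z\in\mathcal Z_u)\ge1-\alpha,\tag{5}$$

so both are nonempty. If they were disjoint, their union would be a closed set of probability $1$, hence all of $\mathcal D_{\mathbf z}$, contradicting connectedness. Any common point is an LV. ∎

## B. Proof of Theorem 2

**Theorem 2.** For any support, any $\mathbf x\in\mathcal D_{\mathbf x}$, and any $t\ge1$, an LV exists at every risk level $\alpha\ne P(u(\mathbf Z)<c)$.

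*Proof.* Inequalities (4) and (5) hold for any support. Suppose there is no LV at level $\alpha$. Then $\mathcal Z_l$ and $\mathcal Z_u$ are disjoint, so (5) holds with equalities. In particular, $\alpha=P(u(\mathbf Z)<b)$, and it remains to show that $b=c$.

Since $P(\mathbf Z\in\mathcal Z_l)>P(u(\mathbf Z)\le b-1/n)$, some $\mathbf z_n\in\mathcal Z_l$ has $u(\mathbf z_n)>b-1/n$. As $\mathbf z_n\notin\mathcal Z_u$, we also have $u(\mathbf z_n)<b$, so $u(\mathbf z_n)\to b$. The limit of any convergent subsequence of $(\mathbf z_n)$ would be an LV. Therefore $\|\mathbf z_n\|\to\infty$, and (3) gives $b=c$. ∎

## C. Proof of Corollary 1

Theorem 1 supplies $\mathbf z_t$ in every iteration. On $\mathcal E$, Definition 1, monotonicity of VaR, and the choices of $\mathbf x_*$ and $\mathbf x_t$ give

$$\begin{aligned}
l_{t-1}(\mathbf x_t,\mathbf z_t)&\le V_\alpha(l_{t-1}(\mathbf x_t,\mathbf Z))\le v(\mathbf x_t)\le v(\mathbf x_*)\\
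&\le V_\alpha(u_{t-1}(\mathbf x_*,\mathbf Z))\le V_\alpha(u_{t-1}(\mathbf x_t,\mathbf Z))\le u_{t-1}(\mathbf x_t,\mathbf z_t).
\end{aligned}$$

The two ends differ by $w_t\triangleq2\beta_t^{1/2}\sigma_{t-1}(\mathbf x_t,\mathbf z_t)$, so $r(\mathbf x_t)\le w_t$. For every $t\le T$, the choice of $t_*$ gives $v(\mathbf x_{t_*})\ge V_\alpha(l_{t-1}(\mathbf x_t,\mathbf Z))$, so $r(\mathbf x_{t_*})\le w_t$ as well. By the Cauchy–Schwarz inequality and (b), $\sum_{t=1}^T w_t\le\sqrt{C_1T\beta_T\gamma_T}$. Summing over $t$ proves both bounds. ∎

## D. Proof of Theorem 3

Since $h\ge m$, we have $V_\alpha(h(\mathbf W))\ge m$ for all $\alpha\in(0,1)$. Fix $\epsilon>0$. The set $\{h\ge m+\epsilon\}$ is a closed proper subset of the support, so $p\triangleq P(h(\mathbf W)<m+\epsilon)>0$. By (1), $V_\alpha(h(\mathbf W))\le m+\epsilon$ whenever $0<\alpha<p$. ∎
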